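# Using an Ancillary Variable to Free the Second-Phase Sample Size from the Number of Covariates in Logistic Regression with Two-Phase Samples

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

In many two-phase studies the outcome and the adjustment covariates are recorded for a large sample, while the covariate of interest is measured only in a subsample. Calibration on score functions refits the whole regression in the subsample, which must therefore contain more units than the model has coefficients. We ask whether this is necessary for estimating the one log-odds ratio of interest. The answer depends on having an ancillary variable, a first-phase predictor of the missing covariate that is conditionally independent of the outcome. With such a variable, the log-odds ratio solves a scalar calibration equation whose only nuisance is a first-phase regression. The second phase then contributes a mean squared error of order $1/n_2$ however many covariates there are, under complex designs with bounded design effects. For $K$ strata and simple random samples of sizes $n_1\ge n_2$, the minimax mean squared error has order $1/n_2+K/(n_1n_2)$ with ancillarity and $1/n_2+K/n_2^2$ without it. For general logistic models with $p$ covariates the gap is wider. Without ancillarity, no estimator is uniformly consistent when $n_2\le p^{1-\epsilon}$, even with an unlimited first phase and a predictor that is almost always correct. At such sample sizes, ancillarity cannot be tested either.

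**Keywords**: Two-phase design, Calibration, Ancillary variable, Logistic regression, Minimax rate.

## 1 INTRODUCTION

Health surveys often reserve an expensive measurement for part of the sample. In the US National Health and Nutrition Examination Survey, glucose tolerance was tested only in a fasting subsample, and liver elastography was performed only in certain cycles. Wang (2023) treats both situations as two-phase designs, called type I and type II. The first phase, of size $n_1$, provides an outcome $Y$, covariates $X_1$ and an ancillary variable $Z$. The second phase, of size $n_2$, adds the covariate of interest $X_2$. The ancillary variable predicts $X_2$ but is unrelated to $Y$ given $(X_1,X_2)$.

Wang (2023) uses $Z$ to predict $X_2$, calibrates the second-phase weights on the scores of the resulting working model, and fits the outcome model with the new weights. This extends weight calibration for regression (Deville and Särndal, 1992; Breslow et al., 2009; Lumley et al., 2011) to complex designs in both phases. Recent developments include Chen et al. (2026) and Lu and Wang (2026).

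All coefficients are refitted in the second phase. If the second-phase covariate vectors are linearly independent, as is typical when their dimension $p$ exceeds $n_2$, the weighted logistic score equation has no solution with nonzero weights. Yet the outcome and all $p$ adjustment covariates were observed in the first phase. Must the second phase pay for the adjustment at all?

Existing theory does not settle this question. Efficient two-phase estimators involve regressions on $X_1$ that are learned from the second phase (Robins et al., 1994; Qiu et al., 2026). In high dimensions such regressions are handled by assuming sparsity (Hou et al., 2023). Methods that exploit the conditional independence of $Z$ and $Y$ were developed for a fixed number of covariates (Carroll et al., 1993; Robins et al., 1995). In a linear model one can residualize $Z$ in the first phase and use it as an instrument. For logistic regression the corresponding device, regression calibration (Rosner et al., 1989), is only approximately consistent.

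The main contribution of this paper is to show that ancillarity determines the required order of the second-phase sample size (Table 1). With ancillarity, we give an estimator for which the whole cost of adjustment falls on the first phase. It needs no sparsity, rare-outcome approximation or parametric model for $X_2$. Without ancillarity, $n_2$ must in the worst case be almost linear in $p$, however large the first phase and however accurate the predictor. This contrasts with quantities such as explained variance in linear models, which can be estimated from about $\sqrt p$ observations when the covariate distribution is known (Kong and Valiant, 2018).

The moment identity behind the estimator is known in other settings. It belongs to the family of odds-ratio estimating functions of Tchetgen Tchetgen et al. (2010) and Tan (2019), with $Z$ as the centered variable. It is also a shadow-variable equation for nonignorable nonresponse (Miao et al., 2015; Shao and Wang, 2016), with $Y$ in the role of the response indicator. Satten and Kupper (1993) give related conditional methods when exposure probabilities are known. To our knowledge, the two-phase risk bounds and the lower bounds below are new. The lower bounds use mixtures of hypotheses in the tradition of Robins and Ritov (1997) and Robins et al. (2009).

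Section 2 gives the model, Section 3 the estimators and Section 4 the lower bounds. All proofs are in the Supplementary Materials that follow the Discussion.

**Table 1** Estimation of the log-odds ratio of $X_2$ under simple random sampling in both phases

| Adjustment | $Z$ ancillary | Ancillarity not assumed |
|---|---|---|
| $K$ strata: minimax mean squared error, truncated at 1 | $1/n_2+K/(n_1n_2)$ | $1/n_2+K/n_2^2$ |
| $p$ covariates, $n_1\gg p\log p$, and the other conditions of Corollary 1 | error $O_p(n_2^{-1/2})$ | no uniformly consistent estimator if $n_2\le p^{1-\epsilon}$ |

## 2 NOTATION AND MODEL

Let $P$ be the population distribution of $O=(Y,X_1,X_2,Z)$, and write $Pg$ for the expectation of $g(O)$. We do not distinguish the finite population, of size $N$, from the model that generates it. The outcome is binary and

$$\operatorname{logit}\Pr(Y=1\mid X_1,X_2)=\alpha(X_1)+\beta_2X_2. \tag{2.1}$$

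The usual model has $\alpha(X_1)=\beta_0+\beta_1^TX_1$ with $X_1\in\mathbb R^p$. Our upper bounds allow any bounded function $\alpha$. The variable $Z$ is scalar and may be a prespecified score, such as the fatty liver index. Fix $M\ge3$ and $0<\lambda\le1/8$.

**(C.1)** Model (2.1) holds, with $|\alpha|\le M$, $|\beta_2|\le M-1$ and $X_2,Z\in[0,1]$.

**(C.2)** $E(Z\mid X_1,X_2)$ is nondecreasing in $X_2$, and $E\{\operatorname{Cov}(X_2,Z\mid X_1)\}\ge\lambda$.

**(C.3)** $Z$ is ancillary: $Y$ and $Z$ are independent given $(X_1,X_2)$.

Apart from (C.2), the relation between $Z$ and $X_2$ may vary arbitrarily with $X_1$.

**Complex designs.** Divide the first-phase sample $s_1$ into two independent parts $s_a$ and $s_b$, each weighted to represent the population. Under the type II design, divide the cycles, placing those that measured $X_2$ in $s_b$. Under the type I design, with primary sampling units (PSUs) drawn with replacement, divide the PSUs within each stratum.

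Let $\hat P_a$, $\hat P_b$ and $\hat P_2$ be the weighted means $N^{-1}\sum_iw_ig(O_i)$ over $s_a$, over $s_b$, and over the second-phase units in $s_b$. Under the type I design one can also exchange the two parts and average the two estimates.

**(C.4)** $\hat P_a$ is independent of $(\hat P_b,\hat P_2)$. For every square-integrable $g$, all three means are unbiased for $Pg$, and
$$\operatorname{Var}(\hat P_ag)\le \frac{D\,Pg^2}{n_1},\qquad \operatorname{Var}(\hat P_bg)\le \frac{D\,Pg^2}{n_1},\qquad \operatorname{Var}(\hat P_2g)\le \frac{D\,Pg^2}{n_2}.$$

Thus $D$ bounds the design effects. By the Cauchy–Schwarz inequality, an unbiased weighted mean has variance at most $D\,Pg^2/n$ whenever its PSUs are independent and each has total weight at most $DN/n$.

**Simple design.** Here $s_1$ consists of $n_1$ independent draws from $P$, and $X_2$ is observed for the first $n_2$ of them, where $2\le n_2\le n_1$. Taking $s_b$ to be the first $\lceil n_1/2\rceil$ units gives (C.4) with $D=3$.

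In the upper bounds, $C$ denotes a constant that depends only on $M$, $\lambda$, $D$ and, where it appears, $\Lambda$. Asymptotic statements concern sequences of populations and designs with these constants fixed.

## 3 THE PROPOSED ANCILLARY CALIBRATION METHOD

### 3.1 A Calibration Equation Free of the Adjustment Term

Define
$$\mu(X_1)=E(Z\mid X_1,Y=1),\qquad r=Z-\mu(X_1).$$
Both involve first-phase variables only. For a bounded function $\omega(X_1)\ge\omega_0>0$, let
$$\Psi_\omega(\eta)=P\{\omega(X_1)(1-Y)e^{\eta X_2}r\},\qquad \Psi=\Psi_1. \tag{3.1}$$

**Lemma 1.** *Under (C.1)–(C.3), $\Psi_\omega(\beta_2)=0$. There is $\kappa>0$, depending only on $M$ and $\lambda$, such that*
$$\frac{\Psi_\omega(\eta)}{\eta-\beta_2}\ge\kappa\omega_0\qquad\text{for all }\eta\in[-M,M],\ \eta\ne\beta_2 .$$

The equation $\Psi(\eta)=0$ is a calibration equation. The weights of the controls are multiplied by $e^{\eta X_2}$ until their total of $r$ equals that of the cases, which is zero. The calibration multiplier is itself the log-odds ratio, and $\alpha$ does not appear. This suggests the following procedure.

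**Step 1** Regress $Z$ on $X_1$ among the cases in $s_a$, by any method. Call the fit $\hat\mu$, and put $\hat r=Z-\hat\mu(X_1)$.

**Step 2** Compute the first-phase mean $\hat\tau=\hat P_b\{(1-Y)\hat r\}$.

**Step 3** Let $\hat\beta_2$ minimize $|\hat\Psi(\eta)|$ over $[-M,M]$, where
$$\hat\Psi(\eta)=\hat\tau+\hat P_2\{(1-Y)(e^{\eta X_2}-1)\hat r\}. \tag{3.2}$$

No regression on $X_1$ is fitted in the second phase, and $X_2$ is needed only for controls. For binary $X_2$, a root of (3.2) satisfies $e^{\eta}=1-\hat\tau/\hat P_2\{(1-Y)X_2\hat r\}$.

### 3.2 Error Bounds for $\hat\beta_2$

Let $d^2=P(\hat\mu-\mu)^2$ be the error of the first-phase regression, and put
$$\Delta=P\{Ye^{-\alpha}(\hat\mu-\mu)\},\qquad \varepsilon_n=n_1^{-1/2}+|\beta_2|\,n_2^{-1/2}.$$

**Theorem 1.** *Assume (C.1)–(C.4).*

*(i) For all sample sizes,*
$$E(\hat\beta_2-\beta_2)^2\le C\left(\frac1{n_2}+Ed^2\right). \tag{3.3}$$

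*(ii) If $n_2\to\infty$ and $d\to0$ in probability, then*
$$\hat\beta_2-\beta_2=-\frac{\xi-\Delta}{\Psi'(\beta_2)}+o_p(\varepsilon_n+|\Delta|), \tag{3.4}$$
*where $\Psi'(\beta_2)\ge\kappa$ and*
$$\xi=(\hat P_b-P)\{(1-Y)r\}+(\hat P_2-P)\{(1-Y)(e^{\beta_2X_2}-1)r\}=O_p(\varepsilon_n).$$

The covariates enter (3.3) only through $d$, which is determined by the first phase. Under the simple design, for example, nearest-neighbor regression gives $Ed^2\to0$ as $n_1\to\infty$ for any fixed population with $X_1\in\mathbb R^p$ (Stone, 1977). The limiting risk is then at most $C/n_2$, with the same $C$ for every $p$. When $\Delta$ is negligible, (3.4) reduces inference to the variance of ordinary weighted totals.

A linear model for $\mu$ gives explicit rates. Such a model can be examined with first-phase data alone.

**Corollary 1.** *Assume (C.1)–(C.4), and suppose that:*

* *$\mu=\gamma^T\phi$ for a known function $\phi(X_1)\in\mathbb R^q$, such as $(1,X_1^T)^T$;*
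* *$G=P(Y\phi\phi^T)$ is invertible and $\phi^TG^{-1}\phi\le\Lambda q$;*
* *$s_a$ consists of independent PSUs, each with total weight at most $DN/n_1$.*

*Let $\hat\mu$ be the weighted least squares fit. If $n_2\to\infty$ and $q\log(2q)=o(n_1)$, then*
$$\hat\beta_2-\beta_2=O_p\big(|\beta_2|\,n_2^{-1/2}+n_1^{-1/2}+q/n_1\big).$$
*Under the simple design the term $q/n_1$ can be omitted.*

Under the simple design, then, the number of covariates can be nearly as large as $n_1$. The error is $O_p(n_2^{-1/2})$ however slowly $n_2$ grows.

### 3.3 Adjustment for Many Strata

Suppose that $X_1$ takes $K$ values, with
$$1/(\Lambda K)\le\Pr(X_1=x)\le\Lambda/K\quad\text{for each }x, \tag{3.5}$$
where $\Lambda\ge1$. If $K$ exceeds $n_1$, then $\mu$ cannot be estimated consistently, but it need not be.

Pair each second-phase control $i$ in $s_b$ with each case $j$ in $s_a$ that has the same value of $X_1$. Let $\tilde\beta_2$ minimize $|\tilde\Psi(\eta)|$ over $[-M,M]$, where
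$$\tilde\Psi(\eta)=\frac K{N^2}\sum_{(i,j)}w_iw_j\,e^{\eta x_{2,i}}(z_i-z_j). \tag{3.6}$$
Here $w_i$ and $w_j$ are the weights used in $\hat P_2$ and $\hat P_a$. For binary $X_2$, a root satisfies
$$e^{\eta}=\frac{\sum w_iw_j(1-x_{2,i})(z_j-z_i)}{\sum w_iw_j\,x_{2,i}(z_i-z_j)}.$$
When $Z=X_2$, this is a ratio of discordant pairs, as in Mantel and Haenszel (1959) and Breslow (1981). In general it uses $X_2$ from only one member of each pair.

**Theorem 2.** *Under (C.1)–(C.4) and (3.5),*
$$E(\tilde\beta_2-\beta_2)^2\le C\left(\frac1{n_2}+\frac K{n_1n_2}\right).$$

## 4 LOWER BOUNDS FOR THE SECOND-PHASE SAMPLE SIZE

This section uses the simple design.

### 4.1 Minimax Rates for $K$ Strata

Let $\mathcal R$ be the minimax mean squared error for $\beta_2$ over populations that satisfy (C.1), (C.2) and (3.5). Let $\mathcal R_{\rm anc}$ be the same quantity when (C.3) is added.

**Theorem 3.** *Up to constants that depend only on $M$, $\lambda$ and $\Lambda$,*
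$$\mathcal R_{\rm anc}\asymp\min\left\{1,\ \frac1{n_2}+\frac K{n_1n_2}\right\},\qquad \mathcal R\asymp\min\left\{1,\ \frac1{n_2}+\frac K{n_2^2}\right\}.$$

The estimator $\tilde\beta_2$ is therefore rate optimal. Without ancillarity, the first phase has no effect on the rate.

### 4.2 Logistic Models with $p$ Covariates

With $K$ strata and no ancillarity, $n_2\gg\sqrt K$ suffices for consistency. General logistic models are much harder.

**Theorem 4.** *Let $0<\epsilon<1$ and $0<\zeta\le1/8$. There is $\delta>0$ such that, for all large $p$, there are two finite families of populations $\mathcal A_0$ and $\mathcal A_1$ with the following properties.*

*(a) All members satisfy (C.1) and (C.2), and $\alpha$ is linear in at most $p$ binary covariates. The variables $X_2$ and $Z$ are binary, with $\Pr(Z\ne X_2)\le2\zeta$.*

*(b) All members have the same distribution of $(Y,X_1,Z)$, and $\mu$ is constant.*

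*(c) In $\mathcal A_0$, $\beta_2=1$ and (C.3) holds. In $\mathcal A_1$, $\beta_2=1+\delta$ and (C.3) fails.*

*(d) There are priors on $\mathcal A_0$ and $\mathcal A_1$ for which the total variation distance between the two distributions of the data tends to zero as $p\to\infty$. The convergence is uniform over $n_2\le p^{1-\epsilon}$ and $n_1\ge n_2$.*

It follows that, at these sample sizes, every estimator errs by at least $\delta/2$ with probability at least $1/2-o(1)$ in some population. This remains true if the distribution of $(Y,X_1,Z)$ is known exactly. Likewise, every test of ancillarity has power at most its size plus $o(1)$ against some member of $\mathcal A_1$.

When $p\log p=o(n_1)$, these populations satisfy all the conditions of Corollary 1 except possibly (C.3), with $\phi$ a basis for the span of the covariates. The difference between the two results is thus due to ancillarity alone.

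## 5 DISCUSSION

Score calibration uses an ancillary variable only as a predictor. Its validity does not depend on the conditional independence in (C.3). We have shown that this conditional independence has a separate value: it removes the number of covariates from the second-phase sample size requirement. Theorem 4 shows that accuracy of the predictor, at any fixed level short of perfection, cannot take its place.

The proposed estimators rely on model (2.1) and on (C.3), whereas score calibration is design consistent without either. Theorem 4 shows that a price of this kind is unavoidable when $n_2\le p^{1-\epsilon}$. In that range, ancillarity has to be justified by knowledge of how $Z$ is generated.

The results have several limitations. They concern $\beta_2$ only and assume bounded variables. The constants deteriorate as $Z$ becomes a weaker predictor, and we do not claim that they are optimal. We have not studied numerical performance, or variance estimation when $q$ grows and $\Delta$ is not negligible. Theorem 4 is a worst-case statement, and its gap $\delta$ depends on $\epsilon$ and $\zeta$.

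Finally, the lower bounds concern subsamples selected without regard to the covariates, as happens with a randomly assigned examination session or a survey cycle. An investigator who can select exactly matched pairs for the second phase can use conditional logistic regression instead.

## SUPPLEMENTARY MATERIALS

### A.1 Proof of Lemma 1

Let $\rho=\Pr(Y=1\mid X_1,X_2)$, so that $\rho\ge\rho_0=\operatorname{expit}(-2M)$. Since $(1-\rho)e^{\beta_2X_2}=\rho e^{-\alpha}$, condition (C.3) gives
$$P\{(1-Y)e^{\beta_2X_2}g\}=P(Ye^{-\alpha}g) \tag{A.1}$$
for every integrable $g(X_1,X_2,Z)$. With $t=\eta-\beta_2$, it follows that
$$\Psi_\omega(\eta)=P(\omega e^{-\alpha}Ye^{tX_2}r).$$
This vanishes at $t=0$, because $E(Yr\mid X_1)=0$.

Put $z(X_2)=E(Z\mid X_1,X_2)$ and $\bar\rho=E(\rho\mid X_1)\le1$. By (C.3), $\mu=E\{\rho z(X_2)\mid X_1\}/\bar\rho$. Let $X_2'$ be a conditionally independent copy of $X_2$ given $X_1$, with corresponding probability $\rho'$. Expanding the product shows that
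$$E(Ye^{tX_2}r\mid X_1)=\frac1{2\bar\rho}E\big[\rho\rho'(e^{tX_2}-e^{tX_2'})\{z(X_2)-z(X_2')\}\mid X_1\big].$$

For $0<|t|\le2M$, the ratio $(e^{tX_2}-e^{tX_2'})/t$ equals $X_2-X_2'$ times a factor of at least $e^{-2M}$. By (C.2), the product $(X_2-X_2')\{z(X_2)-z(X_2')\}$ is nonnegative. Its conditional mean is $2\operatorname{Cov}(X_2,Z\mid X_1)$. The lemma follows with $\kappa=e^{-3M}\rho_0^2\lambda$. ∎

### A.2 Proof of Theorem 1

Put $V=\hat\Psi-\Psi$. Then
$$V(\eta)=(\hat P_b-P)\{(1-Y)\hat r\}+\sum_{j\ge1}\frac{\eta^j}{j!}(\hat P_2-P)\{(1-Y)X_2^j\hat r\}-P\{(1-Y)e^{\eta X_2}(\hat\mu-\mu)\}. \tag{A.2}$$

Condition on $s_a$. Since $P\hat r^2\le(1+d)^2$, condition (C.4) bounds the root mean square of each centered mean in (A.2) by $(D/n_2)^{1/2}(1+d)$. The last term and its derivative are at most $e^Md$ in absolute value. Minkowski's inequality gives
$$E\Big[\sup_{|\eta|\le M}\{|V(\eta)|+|V'(\eta)|\}^2\,\Big|\,s_a\Big]\le C(n_2^{-1}+d^2). \tag{A.3}$$

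By Lemma 1 and the definition of $\hat\beta_2$,
$$\kappa|\hat\beta_2-\beta_2|\le|\Psi(\hat\beta_2)|\le|\hat\Psi(\beta_2)|+\sup|V|\le2\sup|V|. \tag{A.4}$$
This proves (i).

Under the assumptions of (ii), (A.3) shows that $V$ and $V'$ tend uniformly to zero in probability. Hence $\hat\beta_2-\beta_2=o_p(1)$. Lemma 1 gives $\Psi(-M)\le-\kappa$ and $\Psi(M)\ge\kappa$, so $\hat\Psi(\hat\beta_2)=0$ with probability tending to one. Also $\Psi'(\beta_2)\ge\kappa$ and $|\Psi''|\le e^M$. The mean value theorem therefore yields
$$\hat\beta_2-\beta_2=-\hat\Psi(\beta_2)/\{\Psi'(\beta_2)+o_p(1)\}.$$

At $\eta=\beta_2$, the last term of (A.2) is $-\Delta$, by (A.1). Since $|e^{\beta_2X_2}-1|\le e^M|\beta_2|$, condition (C.4) gives $\xi=O_p(\varepsilon_n)$. It also shows that replacing $\hat r$ by $r$ in the other terms of (A.2) causes an error with conditional root mean square at most $Cd\,\varepsilon_n$. Thus $\hat\Psi(\beta_2)=\xi-\Delta+o_p(\varepsilon_n)$, which proves (3.4). ∎

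### A.3 Proof of Corollary 1

After a linear transformation of $\phi$, assume $G=I$. Put $\hat G=\hat P_a(Y\phi\phi^T)$ and $S=\hat P_a(Y\phi r)$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It implies that a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most $R$ and with total expectation $I$, has smallest eigenvalue below $1/2$ with probability at most $qe^{-1/(8R)}$. Here $R=D\Lambda q/n_1$, so $\hat G\succeq I/2$ with probability tending to one.

On that event, $\hat\gamma-\gamma=\hat G^{-1}S$. We have $ES=0$ and $E|S|^2\le Dq/n_1$. Consequently
$$d^2\le|\hat\gamma-\gamma|^2/\rho_0=O_p(q/n_1),$$
and Theorem 1(ii) applies.

Let $\ell=P(Ye^{-\alpha}\phi)$. Bessel's inequality gives $|\ell|\le e^M$, and
$$\Delta=\ell^T\hat G^{-1}S=\ell^TS+\{(I-\hat G)\ell\}^T\hat G^{-1}S .$$
By (C.4),
$$E(\ell^TS)^2\le \frac{D|\ell|^2}{n_1},\qquad E|(I-\hat G)\ell|^2\le\frac D{n_1}P\{Y|\phi|^2(\phi^T\ell)^2\}\le\frac{D\Lambda q|\ell|^2}{n_1}.$$
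Therefore $\Delta=O_p(n_1^{-1/2}+q/n_1)$.

Under the simple design, condition on the values of $(Y,X_1)$ in $s_a$. Then $S$ has mean zero and covariance matrix at most $3\hat G/n_1$. On the event $\hat G\succeq I/2$, the conditional second moment of $\Delta$ is at most $3\ell^T\hat G^{-1}\ell/n_1\le6e^{2M}/n_1$. Thus $\Delta=O_p(n_1^{-1/2})$. ∎

### A.4 Proof of Theorem 2

For $j\ge0$ define
$$H_j(o,o')=K\,1\{x_1=x_1'\}(1-y)y'x_2^j(z-z'),\qquad W_j=\iint H_j(o,o')\,d\hat P_2(o)\,d\hat P_a(o').$$
Then $\tilde\Psi(\eta)=\sum_j\eta^jW_j/j!$. Independence and unbiasedness give $E\tilde\Psi=\Psi_\omega$, where
$$\omega(x)=K\Pr(X_1=x,Y=1)\in[\rho_0/\Lambda,\Lambda].$$

Decompose
$$W_j-EW_j=\iint H_j\,d(\hat P_2-P)\,dP+\iint H_j\,dP\,d(\hat P_a-P)+\iint H_j\,d(\hat P_2-P)\,d(\hat P_a-P).$$
Integrating $H_j$ against $P$ in either argument gives a function bounded by $\Lambda$. The first two terms therefore have second moments at most $D\Lambda^2/n_2$.

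For the third term, apply (C.4) to $\hat P_2$ conditionally on $s_a$, and then to $\hat P_a$. Its second moment is at most
$$\frac{D^2}{n_1n_2}\iint H_j^2\,dP\,dP\le\frac{D^2\Lambda K}{n_1n_2}.$$

Minkowski's inequality now gives
$$E\sup_{|\eta|\le M}|\tilde\Psi-\Psi_\omega|^2\le C\{1/n_2+K/(n_1n_2)\}.$$
The argument in (A.4), with $\Psi_\omega$ in place of $\Psi$, completes the proof. ∎

### B.1 Probability Tables Used in the Lower Bounds

Let $Y$, $X_2$ and $Z$ be binary, and write $\sigma_y=2y-1$. Take a probability table $Q(y,z)$, a number $\beta\ne0$, and numbers $t_0,t_1$. The equations
$$\sum_xT(y,x,z)=Q(y,z),\qquad \sum_xe^{-\sigma_y\beta x}T(y,x,z)=t_yQ(1-y,z) \tag{B.1}$$
have a unique solution $T$. Each entry $T(y,x,z)$ is an affine function of $t_y$.

**Ancillary tables.** Let $T_{Q,\alpha,\beta}$ be the solution with $t_y=e^{\sigma_y\alpha}$. It satisfies
$$T(1,x,z)=e^{\alpha+\beta x}T(0,x,z). \tag{B.2}$$
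To see this, replace its entries with $y=1$ by the right side of (B.2). The result again solves (B.1), so it is the same table. Conversely, any table with margin $Q$ that satisfies (B.2) solves (B.1) with these $t_y$. For a positive table, (B.2) is equivalent to the logistic model together with ancillarity.

**The base table.** Let $T^\circ$ be the following distribution. The variable $X_2$ is Bernoulli$(1/2)$, $\operatorname{logit}\Pr(Y=1\mid X_2)=X_2-1/2$, and $Z$ equals $X_2$ flipped independently with probability $\zeta$. Let $Q^\circ$ be its $(Y,Z)$ margin. Then
$$T^\circ=T_{Q^\circ,-1/2,1},\qquad \Pr(Y=1)=1/2,\qquad \operatorname{Cov}(X_2,Z)\ge3/16.$$

**Tables that need not be ancillary.** Define
$$c_y(\beta)=\frac{e^{-\sigma_y}-1}{e^{-\sigma_y\beta}-1},\qquad t_y(\alpha,\beta)=1+c_y(\beta)(e^{\sigma_y\alpha}-1).$$
Let $R_{\alpha,\beta}$ solve (B.1) with $Q=Q^\circ$, with $\beta$ replaced by $1$, and with $t_y=t_y(\alpha,\beta)$. Whenever it is positive, it has the following properties.

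**(R1)** Its $(Y,Z)$ margin is $Q^\circ$. Each entry is an affine function of $t_y(\alpha,\beta)$, with coefficients that do not depend on $(\alpha,\beta)$. This is immediate from (B.1).

**(R2)** Its $(Y,X_2)$ margin is logistic with intercept $\alpha$ and slope $\beta$. Indeed, summing (B.1) over $z$ gives $E(e^{-\sigma_yX_2}\mid Y=y)=t_y(\alpha,\beta)$. Since $X_2$ is binary, this is equivalent to $E(e^{-\sigma_y\beta X_2}\mid Y=y)=e^{\sigma_y\alpha}$. Now apply the argument for (B.2) with $z$ omitted.

**(R3)** It is ancillary if and only if $\beta=1$. For $\beta=1$ it equals $T_{Q^\circ,\alpha,1}$. Suppose it were ancillary for some $\beta\ne1$. Then both $\sum_xe^{x}R(0,x,\cdot)$ and $\sum_xe^{\beta x}R(0,x,\cdot)$ would be proportional to $Q^\circ(1,\cdot)$. Their linear span contains $Q^\circ(0,\cdot)$, so $Y$ and $Z$ would be independent under $Q^\circ$. This is false.

By continuity, we can fix $h\in(0,1/2)$ such that the following holds whenever $|\alpha+1/2|$, $|\beta-1|$ and $\max|Q-Q^\circ|$ are at most $h$. The tables $T_{Q,\alpha,\beta}$ and $R_{\alpha,\beta}$ have entries bounded away from zero, and they satisfy $\operatorname{Cov}(X_2,Z)\ge1/8$ and $\Pr(Z\ne X_2)\le2\zeta$. Any population whose conditional distributions given $X_1$ are such tables, with a common $\beta$, satisfies (C.1) and (C.2).

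### B.2 Proof of Theorem 3

**Upper bounds.** Theorem 2 and the restriction of the estimator to $[-M,M]$ give the bound for $\mathcal R_{\rm anc}$.

For $\mathcal R$, condition (C.2) and the Cauchy–Schwarz inequality give $E\operatorname{Var}(X_2\mid X_1)\ge4\lambda^2$. Apply Theorem 2 to the second-phase sample alone, with $Z$ replaced by $X_2$, $n_1$ by $n_2$, and $\lambda$ by $4\lambda^2$.

**Lower bound with ancillarity.** Take $\zeta=1/8$ and $X_1$ uniform. Let $\alpha_1,\alpha_2,\alpha_3$ equal $-1/2-h$, $-1/2$ and $-1/2+h$. Put $Q_\pm(y,z)=Q^\circ(y,z)\pm h(2z-1)$. For each $y$, the vectors $Q_+(y,\cdot)$ and $Q_-(y,\cdot)$ are distinct and both sum to $1/2$. They are therefore linearly independent.

Each stratum independently receives a type $(s,l)\in\{+,-\}\times\{1,2,3\}$ with probability $\pi_\beta(s,l)$, and then has the table $T_{Q_s,\alpha_l,\beta}$. Let $\bar T$ be the unweighted average of the six tables at $\beta=1$. Define $\pi_\beta$ by the six linear equations
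$$\sum_l\pi_\beta(s,l)=\tfrac12,\qquad \sum_{s,l}\pi_\beta(s,l)e^{\sigma_y\alpha_l}Q_s(1-y,z)=\sum_xe^{-\sigma_y\beta x}\bar T(y,x,z), \tag{B.3}$$
for $s=\pm$ and $y,z\in\{0,1\}$.

The coefficient matrix does not depend on $\beta$, and it is invertible. To see this, take a solution $\pi$ of the homogeneous system. By the linear independence above, $\pi(s,\cdot)$ is orthogonal to $(1)_l$, $(e^{\alpha_l})_l$ and $(e^{-\alpha_l})_l$ for each $s$. These three vectors span $\mathbb R^3$, so $\pi=0$.

Hence $\pi_\beta$ is smooth in $\beta$, equals $1/6$ at $\beta=1$, and is positive nearby. By (B.1) and (B.3), the $\pi_\beta$-average of the six tables equals $\bar T$ for every such $\beta$.

Compare the priors at $\beta=1$ and $\beta=1+\delta$ for small $\delta$. Condition on all the values of $X_1$, so that the strata are independent. There are three kinds of strata.

* If a stratum has no second-phase unit, its data depend on the type only through $s$. They have the same distribution under both priors.
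* If a stratum contains exactly one unit and it is in the second phase, that unit has distribution $\bar T$ under both priors.
* Any other stratum has $a\ge1$ second-phase units. Revealing its type can only increase the Kullback–Leibler divergence. The type contributes $O(\delta^2)$, each second-phase unit contributes $O(\delta^2)$, and the remaining units contribute zero. The divergence is at most $Ca\delta^2$.

A given second-phase unit shares its stratum with another unit with probability at most $\min(1,n_1/K)$. The total divergence is therefore at most $C\delta^2n_2\min(1,n_1/K)$.

Take $\delta^2=c\min\{1,\max(1,K/n_1)/n_2\}$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point bound then gives $\mathcal R_{\rm anc}\ge\delta^2/16$.

**Lower bound without ancillarity.** Give each stratum the table $R_{\alpha_l,\beta}$ with probability $\pi_\beta(l)$, where
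$$\sum_l\pi_\beta(l)=1,\qquad \sum_l\pi_\beta(l)\,t_y(\alpha_l,\beta)=\tfrac13\sum_le^{\sigma_y\alpha_l}\quad(y=0,1).$$
As before, the solution is unique, smooth and positive near $\beta=1$.

By (R1), the average table does not depend on $\beta$, and units outside the second phase are independent of the type. Only strata with at least two second-phase units contribute to the divergence, which is thus at most $C\delta^2n_2\min(1,n_2/K)$. Take $\delta^2=c\min\{1,\max(1,K/n_2)/n_2\}$ and conclude as above. ∎

### B.3 Proof of Theorem 4

The population will consist of many blocks, each containing only a few second-phase units. We construct two priors that give the same distribution to almost every such small group of units.

**Step 1: The covariates.** Choose an integer $m\ge2$ with $3/(m+2)<\epsilon$, and put $k=m^3$. Write $[L]=\{1,\dots,L\}$. Let $L$ be the largest integer with $\binom k2L^{m+2}\le p$, and put $J=L^m$. For large $p$ we have $L\ge m$ and $p^{1-\epsilon}\le L^{m-1}$.

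Each individual has a block $j\in[J]$ and a point $v=(v_1,\dots,v_k)\in[L]^k$, all independent and uniform. The vector $X_1$ consists of the indicators
$$1\{\text{block}=j,\ v_a=u,\ v_b=u'\},\qquad j\in[J],\quad a<b,\quad u,u'\in[L].$$
There are $\binom k2L^{m+2}\le p$ of them. Within each block this is the model with $k$ factors and all two-factor interactions.

Let $\Theta$ be the open cube of arrays $\theta=\{\theta_{ab}(u,u'):a<b,\ u,u'\in[m]\}$ whose entries are less than $h/k^2$ in absolute value. For $\theta\in\Theta$ and a map $U:[k]\times[L]\to[m]$, define
$$\alpha_{\theta,U}(v)=-\tfrac12+\sum_{a<b}\theta_{ab}\{U(a,v_a),U(b,v_b)\}.$$
Then $|\alpha_{\theta,U}+1/2|\le h$. Any choice of $(\theta,U)$ for each block gives a function $\alpha$ that is linear in $X_1$. Below, $E_U$ denotes expectation when the values of $U$ are independent and uniform on $[m]$.

**Step 2: Good configurations.** Call a pair $(a,u)\in[k]\times[L]$ a *level*, and say that the point $v$ *uses* the levels $(a,v_a)$. A *configuration* $S$ is a set of at most $m$ pairs $(v,y)$, with distinct points $v$ and with $y\in\{0,1\}$.

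A level is *shared* in $S$ if at least two of its points use it. The configuration is *good* if fewer than $k/2$ levels are shared. Subsets of good configurations are good.

Two configurations have the same *type* if they differ by permutations of the levels within each factor. Every type has a representative with points in $[m]^k$. The set of good types, which includes the empty type, is therefore finite and does not depend on $L$.

Define a weighted graph $g_S$ on the levels as follows. For each $(v,y)\in S$, add $\sigma_y$ to the weight of every edge joining two levels used by $v$.

*Claim 1. If $S$ and $S'$ are good and $g_S=g_{S'}$, then $S=S'$. Moreover, every level used by a good $S$ lies on an edge of nonzero weight in $g_S$.*

Let $(v,y)\in S$. Fewer than $k$ levels are shared in $S$ or in $S'$, so $v$ uses a level that is shared in neither. In $g_S$, the nonzero edges at this level lead exactly to the other levels of $v$, and they have weight $\sigma_y$. Taking $S'=S$ proves the second assertion.

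Since $g_{S'}=g_S$, some point of $S'$ uses this level, and only one does because the level is not shared. The edges at the level identify that point and its label as $(v,y)$. Thus $S\subseteq S'$, and symmetry gives $S=S'$.

**Step 3: Linear independence.** Define
$$F_S(\theta)=E_U\prod_{(v,y)\in S}\exp\{\sigma_y\alpha_{\theta,U}(v)\}.$$
This function depends only on the type of $S$, and not on $L$.

*Claim 2. The functions $F_S$, one for each good type, are linearly independent on $\Theta$.*

The argument adapts the classical one for graph homomorphism densities (see Erdős et al., 1979). Use representatives in $[m]^k$. Let $U_*g$ be the weighted graph on $[k]\times[m]$ obtained by sending each level $(a,u)$ to $(a,U(a,u))$ and adding the weights of edges that merge.

Then $F_S$ is a linear combination, with positive coefficients, of the exponentials $\exp\langle\theta,U_*g_S\rangle$. Exponentials with distinct exponent arrays are linearly independent on any open set.

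Suppose that $\sum_Sb_SF_S=0$ and that some coefficient is nonzero. Among the $S$ with $b_S\ne0$, choose one that uses the largest number of levels, say $\nu$. Taking $U$ to be the identity on these levels shows that $\exp\langle\theta,g_S\rangle$ occurs in $F_S$.

Suppose that it also occurs in some $F_{S'}$ with $b_{S'}\ne0$. Then $g_S=U_*g_{S'}$ for some $U$. By Claim 1, $g_S$ has exactly $\nu$ nonisolated levels. Each is the image of a level used by $S'$, and $S'$ uses at most $\nu$ levels. Hence $U$ is injective on the levels used by $S'$.

It follows that $U$ carries $S'$ to a good configuration of the same type whose graph is $g_S$. By Claim 1 this configuration is $S$, so $S'$ and $S$ are the same representative. The coefficient of $\exp\langle\theta,g_S\rangle$ in $\sum_Sb_SF_S$ is therefore nonzero, which is a contradiction.

**Step 4: Matching the moments.** Let $I$ be the number of good types. By Claim 2 there are $\theta_1,\dots,\theta_I\in\Theta$ for which the matrix $\{F_S(\theta_l)\}$ is invertible. For $\beta$ near $1$, define $\pi_\beta\in\mathbb R^I$ by requiring, for every good type $S$,
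$$\sum_l\pi_\beta(l)F_S(\theta_l)=\frac1I\sum_lE_U\prod_{(v,y)\in S}\left[1+\frac{\exp\{\sigma_y\alpha_{\theta_l,U}(v)\}-1}{c_y(\beta)}\right]. \tag{B.4}$$

The right side depends on $S$ only through its type, does not depend on $L$, and is continuous in $\beta$. Since $c_y(1)=1$, the vector $\pi_1$ is uniform. The empty type gives $\sum_l\pi_\beta(l)=1$. We can therefore fix $\delta\in(0,h]$, independent of $L$, for which $\pi_{1+\delta}$ is a positive probability vector.

For $\beta\in\{1,1+\delta\}$, let $E_\beta$ denote expectation when $\theta=\theta_l$ with probability $\pi_\beta(l)$ and $U$ is drawn independently. Expand the product of the factors
$$t_y(\alpha,\beta)=1-c_y(\beta)+c_y(\beta)e^{\sigma_y\alpha}$$
over the subsets of $S$. Apply (B.4) to each subset and recombine the terms. This gives
$$E_\beta\prod_{(v,y)\in S}t_y\{\alpha_{\theta,U}(v),\beta\}=E_1\prod_{(v,y)\in S}t_y\{\alpha_{\theta,U}(v),1\} \tag{B.5}$$
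for every good $S$.

**Step 5: The two families.** For $\beta=1$ and for $\beta=1+\delta$, draw $(\theta,U)$ in this way, independently for each block. Given the block and the point $v$, let $(Y,X_2,Z)$ have the table $R_{\alpha_{\theta,U}(v),\beta}$. This defines $\mathcal A_0$, $\mathcal A_1$ and their priors.

Properties (a)–(c) follow from (R1)–(R3) and the choice of $h$. In particular, in every population $(Y,Z)$ is independent of $X_1$ and has distribution $Q^\circ$.

To check the leverage condition mentioned after the theorem, note that permutations of blocks and levels preserve the span of the covariates and act transitively on their values. Hence $\phi^TG^{-1}\phi$ is constant, and it equals $2q$. The span also contains the constants.

**Step 6: The two priors cannot be distinguished.** The first-phase data have the same distribution in every population, so conditioning on them leaves each prior unchanged. Given these data, the values of $X_2$ in different blocks are independent.

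Within a block, the conditional probability of the values $(x_{2,i})$ for the second-phase units is
$$E_\beta\prod_i\frac{R_{\alpha_{\theta,U}(v^i),\beta}(y_i,x_{2,i},z_i)}{Q^\circ(y_i,z_i)},$$
where $v^i$ is the point of unit $i$. By (R1), this is a linear combination of the moments in (B.5), with coefficients that do not depend on $\beta$. It is therefore the same under both priors whenever these units form a good configuration.

It remains to bound the probability that some block is not good. Recall that $n_2\le L^{m-1}$ and $J=L^m$. The probability that some block has more than $m$ second-phase units is at most
$$n_2^{m+1}J^{-m}\le L^{-1}.$$
The probability that two second-phase units lie in the same block and agree in at least $m$ factors is at most
$$n_2^2J^{-1}\binom kmL^{-m}\le\binom kmL^{-2}.$$

Outside these two events, the points in each block are distinct, and the number of shared levels is at most $\binom m2(m-1)<k/2$. All blocks are then good. The total variation distance is consequently at most $L^{-1}+\binom kmL^{-2}$, which tends to zero and does not depend on $n_1$. This proves (d). ∎
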